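# The Price of "The More the Merrier": Linear Bandits in Which Collaboration Hurts No Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents with different action sets pool their bandit data, a newcomer can increase the regret of those already present. We call an algorithm *monotone* if this never happens. Recent work on creator incentives assumes monotonicity and derives stable collaboration from it. We show that the assumption can be met, and we determine what it costs.

For $d$-dimensional linear bandits with Gaussian noise, we construct an algorithm that is exactly monotone on every instance and at every time step. Every coalition of $m$ agents has regret $\tilde O(\mathrm{poly}(d)(\sqrt{mT}+m))$, provided the action sets are stationary or have bounded bit length.

For logarithmic, gap-dependent regret, monotonicity has a superpolynomial price. With $M$ agents and $\ln^4M\le d\le M$, the best factor in front of $1/\Delta$ is $\exp(\Theta(\sqrt{\ln d\,\ln M}))$, up to logarithmic factors. Without monotonicity it is polynomial in $d$.

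## 1 Introduction

A recommender platform learns one model from feedback on the content of many creators. Krishnamurthy, Agarwal, Subramanian and Nickel (2026) formalize this as a cooperative game among linear bandit agents. For heterogeneous agents they prove that charging each agent its own regret is a stable outcome. Their proof needs the learning algorithm to satisfy their Assumption 3, "the more the merrier": enlarging a coalition raises no member's expected regret.

Agents who ignore one another satisfy this assumption and gain nothing. LinUCB violates it (Raghavan et al., 2018). The one algorithm that Krishnamurthy et al. offer in its support, pooled explore-then-commit, also violates it.

**Example 1 (More data can hurt).** Alice has actions $e_1,e_2,e_3$, Bob has only $e_1$, and the noise is standard Gaussian. They explore for three steps, so Alice tries each action once. She then commits to the action with the largest least-squares estimate. Let $\theta^*=0$.

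1. **Alone**, she commits to $e_1$ with probability $1/3$.
2. **With Bob**, the first estimate has variance $1/4$. She commits to $e_1$ with probability $\frac14+\frac{\arcsin(1/5)}{2\pi}<0.29$.

By continuity, Bob increases Alice's regret at $\theta^*=\epsilon e_1$ for all small $\epsilon>0$.

This leaves two questions open.

> *Can agents get the full speed-up of collaboration while nobody is ever hurt by it?*
>
> *Where they cannot, how much is lost?*

### 1.1 Our Contributions

1. **A monotone algorithm with the collaborative rate (Section 3).** Theorem 1 gives exact monotonicity for arbitrary heterogeneous, time-varying action sets. With stationary or finite-precision actions, every coalition attains the optimal $\sqrt{mT}$ rate up to $\mathrm{poly}(d)$ and logarithmic factors. Agents learning separately attain only $m\sqrt T$. The stability and fairness conclusions of Krishnamurthy et al. for heterogeneous agents thus hold for an explicit algorithm (Corollary 1).

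2. **The price of monotonicity (Section 4).** Theorem 2 shows that every monotone algorithm pays a factor $\exp(\frac12\sqrt{\ln d\ln M})$ in gap-dependent regret, even with two actions per agent. Our algorithm matches this up to the constant in the exponent (Corollary 2).

The algorithm establishes what is statistically possible. It is not computationally efficient, the degree of its polynomial in $d$ is large, and it needs Gaussian rather than general sub-Gaussian noise.

### 1.2 Related Work

**Externalities of exploration.** Raghavan et al. (2018) introduced group externalities. They showed that no algorithm can always give a minority the better of the two regrets that LinUCB gives it with and without the majority. Their benchmark is instance-wise and does not exclude a monotone algorithm with the minimax rate. Baek and Farias (2021) divide asymptotic exploration costs by Nash bargaining. Barnea, Schlisselberg and Mansour (2026) sustain collaboration as an equilibrium in Bayesian bandits with common arms. Individual rationality has also been studied for experts (Blum and Lykouris, 2020) and active learning (Cohen and Shao, 2023). Monotonicity differs from these requirements in comparing all pairs of nested coalitions, on every instance.

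**Population monotonicity.** Our requirement says that regrets form a population monotonic allocation scheme (Sprumont, 1990), also called a cross-monotonic cost-sharing scheme. Immorlica, Mahdian and Mirrokni (2008) bound such schemes by hiding a player in a symmetric subcoalition. Our lower bound applies their principle recursively, along a random flag of subspaces.

**Monotone learning.** In supervised classification, any learner can be made monotone in the sample size (Bousquet et al., 2022; see also Mhammedi, 2021). There the data are i.i.d. and free. Here they are heterogeneous, adaptive, and paid for by the agents.

**Tools.** We use $\ell_p$ sensitivities (Langberg and Schulman, 2010), eluder-style counting (Russo and Van Roy, 2013), inverse gap weighting on spanners (Abe and Long, 1999; Zhu et al., 2022), and exponential distributions on convex bodies (Kalai and Vempala, 2006). Removing bias by adding imaginary noise is due to Stefanski (1989). Splitting a Gaussian estimate into independent copies is a form of data fission (Leiner et al., 2023). Obtaining an exact incentive property by simulating an ideal exponential-weights rule follows an idea of Dughmi et al. (2017).

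## 2 Setting & Preliminaries

**Multi-agent bandit problem.** There are $M$ agents and $T$ time steps, and $n=MT$. In *round* $r=(a,t)$, agent $a$ picks $x_r$ from a set $X_r\subset\mathbb R^d$ of at most $K$ actions. It observes $\langle\theta^*,x_r\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter $\theta^*$ and all actions lie in the unit ball. Action sets are fixed in advance and revealed online. The numbers $d,M,T,K$ are known.

In a given round, the gap of $x$ is $g_\theta(x)=\max_{x'\in X_r}\langle\theta,x'-x\rangle$. The largest gap is $W_r(\theta)\le2$.

An instance is *stationary* if each agent's action set does not change with time. Different agents may still have different sets. It is *$b$-bit*, for $b\geq1$, if all action coordinates are multiples of $2^{-b}$. It *has gap $\Delta$* if, in every round, all actions but one have $g_{\theta^*}\ge\Delta$.

**Nature of collaboration.** An algorithm run by a coalition $S$ sees the action sets, actions and rewards of the members of $S$, and nothing else. Write
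$$R^S_{a,t}=\mathbb E\,g_{\theta^*}(x_{a,t}),\qquad R_a^S=\sum_t R^S_{a,t},\qquad R(S)=\sum_{a\in S}R_a^S .$$
The algorithm is **monotone** if $R_a^Q\le R_a^S$ on every instance whenever $a\in S\subseteq Q$.

**Collaboration game.** The value of a coalition is $v(S)=-R(S)$. A payout vector for $Q$ is in the core of the subgame on $Q$ if it sums to $v(Q)$ and gives every $S\subseteq Q$ at least $v(S)$.

## 3 A Monotone Algorithm

Fix an even integer $p\ge4$. Let $\Lambda$ be the least even integer above $C_0(4d)^p\ln^2(2nK)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$ in the proofs. Set
$$N=\Lambda^{24},\qquad \gamma=\Lambda^{-4},\qquad \eta=\Lambda^{-8},\qquad \delta=e^{-\Lambda}.$$
We first define an ideal policy that knows the parameter, and then an algorithm that imitates it. All rounds below belong to the coalition $S$.

**Exploration schedule.** For $r=(a,s)$, let $k_r$ be the number of times $s'\le s$ with $X_{a,s'}=X_r$. We call these rounds the *copies* of $r$.

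A *pair* of $r$ is $u=(x,x')\in X_r^2$. Write $\langle h,u\rangle=\langle h,x-x'\rangle$ and $G_\theta(u)=\max\{g_\theta(x),g_\theta(x')\}$. For $\theta$ in the unit ball and $h\in\mathbb R^d$, put
$$\alpha=\min\{|\langle h,u\rangle|,4\},\qquad \rho=\min\Big\{1,\frac{\alpha}{G_\theta(u)}\Big\},\qquad \omega=\min\Big\{1,\frac{N}{k_rG_\theta(u)^2}\Big\},$$
with $\rho=\omega=1$ if $G_\theta(u)=0$. Define
$$I_r(h)=\max_u\alpha^2\rho^{p-2}\omega,\qquad \psi_r(h)=\max_u\alpha\rho^{p-3}\omega,\qquad Y_t(h)=\sum_{r\text{ before time }t}I_r(h).$$
Think of $I_r(h)$ as the information that round $r$ offers against the alternative $\theta+h$, and of $\psi_r(h)$ as the regret needed to collect it. For a round $r$ at time at most $t$, let
$$\varepsilon_{r,t}(\theta)=\frac1n+\sup_h\frac{N\psi_r(h)}{N+Y_t(h)}\in[1/n,5].$$

A superscript $\circ$ means that every $G_\theta(u)$ is replaced by $2$. Thus $Y^\circ_t\le Y_t$, and $Y_t^\circ$ does not depend on $\theta$. A round at time at most $t$ is **$t$-active** if $Y_t^\circ(h)\le N$ implies $|\langle h,u\rangle|<4$ for all its pairs. When $t$ is the time of $r$, we just say *active* and write $\varepsilon_r$. For $h\in\mathbb C^d$ define
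$$\|h\|_{t,\theta}=\max_{r\ t\text{-active}}\ \max_{u\in X_r^2}\frac{|\langle h,u\rangle|}{G_\theta(u)+\varepsilon_{r,t}(\theta)} .$$
Here $\langle\cdot,\cdot\rangle$ is bilinear, and an empty maximum is zero.

**Ideal policy.** Fix a $\frac1{400n}$-net $\mathcal V$ inside the unit ball with $|\mathcal V|\le(1200n)^d\le2^\Lambda$. For an active round $r$ at time $t$ and $\nu\in\mathcal V$, let
$$w(\nu)=\begin{cases}\varepsilon_r(\nu)&\text{if }W_r(\nu)>\varepsilon_r(\nu),\\ 1/\delta&\text{otherwise,}\end{cases}\qquad P_\nu(h)=\sum_{s\ t\text{-active}}\ \sum_{u\in X_s^2}\Big(\frac{96\langle h,u\rangle}{G_\nu(u)+\varepsilon_{s,t}(\nu)}\Big)^{\Lambda},$$
$$F(z)=\sum_{\nu\in\mathcal V}w(\nu)^\Lambda e^{-P_\nu(z-\nu)},\qquad \beta(z)=F(z)^{-1/\Lambda}.\tag{1}$$
Powers use the principal branch. The function $1/\beta$ is an analytic surrogate for $w$.

Let $\mathcal X=\operatorname{conv}X_r$, with Lebesgue measure on its affine hull, and put
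$$\mu(z)=\frac{\int_{\mathcal X}x\,e^{\langle z,x\rangle}dx}{\int_{\mathcal X}e^{\langle z,x\rangle}dx},\qquad c=\mu(0).$$
The ideal policy has mean action $\mu(\beta(\theta^*)\theta^*)$ in active rounds, and the centroid $c$ in the others.

**Algorithm description.** A small fraction of the rounds explore. Half of these, the *pilot* rounds, steer later exploration. The other half are *held out*, so their noise never affects which data are collected. The remaining rounds adjust the mean action to a chosen target.

---

**Algorithm 1:** $\mathrm{Mono}_p$, in round $r$ at time $t$.

1. **Pilot estimate.** Let $V_0$ be the Gram matrix of the actions of the pilot rounds before time $t$. Compute their ridge estimate with regularizer $1$. Let $\tilde\theta$ be its projection onto the unit ball in the $(I+V_0)$-norm.

2. **Exploration distribution.** Set $\tilde\varepsilon=\Lambda\varepsilon_r(\tilde\theta)$ if $r$ is active, and $\tilde\varepsilon=2$ otherwise. Draw $j$ uniformly from $\{0,\dots,\lceil\log_22n\rceil\}$. With probability $2^{-j}$, choose uniformly from a barycentric spanner of $\{x\in X_r:g_{\tilde\theta}(x)\le2^j\tilde\varepsilon\}$. Otherwise choose a $\tilde\theta$-optimal action. Let $\bar x$ be the mean of this distribution and $\mathcal X'=\gamma\bar x+(1-\gamma)\mathcal X$.

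3. **Held-out estimate.** Let $V$ and $\hat\theta$ be the Gram matrix and minimum-norm least-squares estimate of the held-out rounds before time $t$. Let $\mathcal E$ be the event that $r$ is active and that every $q\in X_r-X_r$ lies in the range of $V$ and has $q^\top V^+q\le1/2$. If $\mathcal E$ fails, set $y=c$ and go to step 5.

4. **Target.** Draw independent $\xi,\xi'\sim\mathcal N(0,V^+)$. Put $z=\hat\theta+\xi+i\sqrt2\,\xi'$ and $\check\theta=\hat\theta-\xi$.
   - *Imitation.* Define $\tilde F,\tilde\beta$ by (1), with the sum restricted to $\tilde{\mathcal V}=\{\nu:\|\tilde\theta-\nu\|_{t,\nu}\le1/24\}$. Put $f(z)=\mu(\tilde\beta(z)z)$. Let $\hat y=\operatorname{Re}f(z)$ if this is defined and lies in $\mathcal X'$. Otherwise let $\hat y=c$.
   - *Gate.* For each pair $u$, let $Z_u$ be $\langle\check\theta,u\rangle$ plus independent $\mathcal N(0,(n\Lambda^9)^{-2})$ noise. Choose $\tau$ so that $\max_u|Z_u|>\tau$ would have probability $\gamma$ if $\check\theta\sim\mathcal N(0,2V^+)$. Let $\chi=1$ if $\max_u|Z_u|>\tau$, and $\chi=-\gamma/(1-\gamma)$ otherwise.
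   - *Bonus.* Draw $x$ uniformly from $X_r$. Add independent centred Gaussian noise of variance $1-2(x-c)^\top V^+(x-c)$ to $\langle\check\theta,x-c\rangle$. Let $\varsigma$ be the sign of the result.

   Set
   $$y=c+\Big(1-\frac1n\Big)\chi\,(\hat y-c)+\frac{\gamma|S|}{nM}\,\varsigma\,(x-c).\tag{2}$$

5. **Play.** With probability $\gamma$, sample afresh from the exploration distribution and label the round pilot or held-out by a fair coin. Otherwise play a random action with mean $(y-\gamma\bar x)/(1-\gamma)$ and ignore its reward.

---

Appendix A shows that $y\in\mathcal X'$ always holds. So step 5 is feasible, and the mean action is exactly $y$.

**Theorem 1.** *For every even $p\ge4$, the algorithm $\mathrm{Mono}_p$ has the following properties, where $m=|S|$.*

1. *On every instance, $R^Q_{a,t}\le R^S_{a,t}$ for all $a\in S\subseteq Q$ and all $t$.*
2. *On $b$-bit instances, $R(S)\le\Lambda^{30}(\sqrt{bmT}+bm)$. On stationary instances with arbitrary real actions, this holds with $b=1$.*
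3. *On stationary instances with gap $\Delta$, $R(S)\le\Lambda^{30}(m^{2/p}/\Delta+m)$.*

For $p=4$, the factor $\Lambda^{30}$ is polynomial in $d$ and $\ln(MTK)$. The rate $\sqrt{mT}$ cannot be improved, since one learner with $mT$ steps can simulate $m$ identical agents. The full proof is in Appendix B.

*Proof sketch.*

**Step 1: The ideal policy is monotone and has low regret.** A newcomer adds nonnegative terms to $Y_t$. This lowers every $\varepsilon_{r,t}$, raises $\beta$, and so raises the ideal reward. The ideal regret is controlled by a sum of $\ell_p$ sensitivities.

**Step 2: The algorithm imitates it.** Exploration collects the information promised by $Y_t$. This makes $f$ holomorphic on a complex confidence region. The error in $z$ is circularly symmetric, so $f(z)$ has exponentially small bias by the mean value property.

**Step 3: Exactness.** The remaining error is linear in $W_r(\theta^*)$, while the bonus in (2) is only quadratic. The gate makes the error cubic when $W_r(\theta^*)$ is tiny. The bonus from one more member then outweighs the error on every instance. ∎

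**Corollary 1.** *Under $\mathrm{Mono}_p$, on every instance and for every $Q$, the payout $(-R_a^Q)_{a\in Q}$ lies in the core of the subgame on $Q$. It satisfies the efficiency, dummy-player and symmetry axioms in the sense of Krishnamurthy et al. (2026).*

*Proof.* Efficiency holds by definition. Core membership is the inequality $\sum_{a\in S}R_a^Q\le R(S)$. If $a$ is a dummy, the core inequalities for $\{a\}$ and $Q\setminus\{a\}$ force its payout to equal $v(\{a\})$. Symmetry means invariance under relabelling the agents, and the algorithm treats all labels alike. ∎

## 4 The Price of Monotonicity

Without monotonicity, the factor $m^{2/p}$ in Theorem 1 is unnecessary. LinUCB on pooled data has $R(S)\le\mathrm{poly}(d,\ln n)(1/\Delta+m)$. Indeed, the determinant of its design matrix more than doubles in only $O(d\ln 2n)$ time steps, and the analysis of Abbasi-Yadkori et al. (2011) applies in the others. We now show that no monotone algorithm has such a bound, even if monotonicity is only approximate.

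**Theorem 2.** *Let $M$ exceed an absolute constant, and let $\ln^4M\le d\le M$, $0<\Delta\le1/9$ and $T\Delta^2\ge M^2$. Suppose that, for some $\lambda\ge1$, an algorithm satisfies $R_a^Q\le\lambda R_a^S$ for all $a\in S\subseteq Q$ on all stationary instances with two actions per agent. Then on one such instance with gap $\Delta$, some coalition has*
$$R(S)\ \ge\ \frac{1}{40\lambda}\,\exp\Big(\tfrac12\sqrt{\ln d\,\ln M}\Big)\,\frac{\ln(T\Delta^2)}{\Delta}.$$

*Proof.* Put $E=\exp(\frac12\sqrt{\ln d\ln M})$ and $\Phi=E\ln(T\Delta^2)/(40\lambda)$. Suppose that $R(S)<\Phi/\Delta$ for all such instances and coalitions.

We arrange agents in levels, each less informative about one root agent than the last. Each level will look like a small random part of the next, so monotonicity forbids it to explore much.

**Step 1: The instance.** Let
$$J=\big\lceil\sqrt{\ln M/\ln d}\,\big\rceil,\qquad q=\lfloor(M/2)^{1/J}\rfloor,\qquad k=\lceil4\sqrt d\ln M\rceil .$$
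For large $M$,
$$q+1\ge E/2,\qquad d^{J/2}\ge E,\qquad \sum_{j=0}^Jq^j\le M,\qquad Jk\le10d^{7/8}\le d-2.$$
There are $q+1$ unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Indeed, for normalized random sign vectors, each pair fails with probability at most $2/M^2$.

In $\mathbb R^{d-1}$ take a unit vector $v$ and $k$-dimensional subspaces $U_0,\dots,U_{J-1}$, all mutually orthogonal. Independently for each $j$, order the $q+1$ vectors uniformly at random. Embed them isometrically in $\mathbb Rv\oplus U_j$ as $z_{j,0},\dots,z_{j,q}$, with $z_{j,0}=v$. Write $z_{j,i}=c_{j,i}v+w_{j,i}$ with $w_{j,i}\in U_j$, and define $L_{j,i}(y)=c_{j,i}y+w_{j,i}$.

For $0\le j\le J$, level $j$ consists of the words $\mathbf i=(i_0,\dots,i_{j-1})\in\{1,\dots,q\}^j$. Put
$$L_{\mathbf i}=L_{0,i_0}\circ\dots\circ L_{j-1,i_{j-1}},\qquad y_{\mathbf i}=L_{\mathbf i}(v).$$
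Each $L_{j,i}$ maps unit vectors orthogonal to $U_j$ to unit vectors. So $y_{\mathbf i}$ is a unit vector, and $\langle y_{\mathbf i},v\rangle^2\le d^{-j/2}$. Level $0$ is the root, whose vector is $v$.

Apply one Haar-random orthogonal map to all vectors, including $v$. Assign the words to distinct agents uniformly at random, and let $Q$ be this set of agents. Agent $a$ gets the actions $0$ and $\frac12(y_a,1)$. Agents outside $Q$ get $0$ and $\frac12(0,1)$. Consider
$$\theta_0=(0,-4\Delta),\qquad\theta_1=(8\Delta v,-4\Delta).$$
Under $\theta_0$, every nonzero action has mean $-2\Delta$. Under $\theta_1$, the root's nonzero action has mean $2\Delta$ and all the others have mean at most $-\Delta$. Both instances have gap $\Delta$.

**Step 2: Each level hides in the next.** For $j<J$, let $S_j$ be the union of levels $j$ and $j+1$. It splits into $q+1$ blocks $B_i=(L_{\mathbf i}(z_{j,i}))_{\mathbf i}$, where $\mathbf i$ ranges over words of length $j$. Block $B_0$ is level $j$.

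We have $L_{\mathbf i}(y)=c_{\mathbf i}y+w_{\mathbf i}$ for some scalar $c_{\mathbf i}$ and some $w_{\mathbf i}\in U_0\oplus\dots\oplus U_{j-1}$. Hence
$$\langle L_{\mathbf i}(z_{j,i}),L_{\mathbf i'}(z_{j,i'})\rangle=c_{\mathbf i}c_{\mathbf i'}\langle z_{j,i},z_{j,i'}\rangle+\langle w_{\mathbf i},w_{\mathbf i'}\rangle .$$
The random ordering at level $j$ makes the law of this Gram matrix invariant under permutations of the blocks. After the Haar map, the law of the vectors is determined by the law of their Gram matrix. So the blocks, together with their agent labels, are exchangeable.

Let $n_a^S=R_a^S/(2\Delta)$ be the expected number of nonzero plays of agent $a$ under $\theta_0$. A run on $S_j$ sees only $S_j$. Averaging over the construction therefore gives
$$\mathbb E\sum_{a\in\text{level }j}n_a^Q\le\lambda\,\mathbb E\sum_{a\in B_0}n_a^{S_j}=\frac{\lambda}{q+1}\,\mathbb E\sum_{a\in S_j}n_a^{S_j}\le\frac{\lambda\Phi}{2\Delta^2(q+1)} .$$
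For level $J$ we use only $\sum_{a\in Q} n_a^Q\le\Phi/(2\Delta^2)$.

**Step 3: The root cannot learn.** By the chain rule, the divergence from the run of $Q$ under $\theta_0$ to its run under $\theta_1$ is $\mathrm{KL}=8\Delta^2\sum_an_a^Q\langle y_a,v\rangle^2$. Thus
$$\mathbb E\,\mathrm{KL}\le4\Phi\Big(\frac{2\lambda}{q+1}+d^{-J/2}\Big)\le\frac{20\lambda\Phi}{E}=\frac12\ln(T\Delta^2).$$
Fix an outcome of the construction that meets this bound. Apply Fact 3 (Appendix A) to the event that the root plays its nonzero action at least $T/2$ times. The root's regrets under $\theta_0$ and $\theta_1$ sum to at least $\frac12\Delta Te^{-\mathrm{KL}}$. Hence $4\Phi\ge(T\Delta^2)^{1/2}$.

But $E\le\sqrt M\le(T\Delta^2)^{1/4}$ and $\ln x\le4x^{1/4}$, so $4\Phi\le0.4\,(T\Delta^2)^{1/2}$. This is a contradiction. ∎

**Corollary 2.** *In the range of Theorem 2, let $\Delta\le1/M$ and $K\ge2$. The minimax value of $\max_S\Delta\cdot R(S)$, over monotone algorithms and stationary instances with gap $\Delta$, is*
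$$\exp\big(\Theta(\sqrt{\ln d\,\ln M})\big)$$
*up to factors polynomial in $\ln(TK)$.*

*Proof.* Use Theorem 2 with $\lambda=1$, and Theorem 1 with $p=2\lceil\sqrt{\ln M/\ln d}\,\rceil+2$. ∎

For $d=\lceil\ln^4M\rceil$ and $T$ polynomial in $M$, this factor exceeds every polynomial in $d$ and $\ln n$. By Theorem 2, any algorithm with LinUCB's guarantee must then sometimes multiply an agent's regret by a superpolynomial factor when others join.

## 5 Conclusion

Collaboration among heterogeneous linear bandit agents can be made harmless to every participant while keeping the $\sqrt{mT}$ rate. For logarithmic regret, the same guarantee costs $\exp(\Theta(\sqrt{\ln d\ln M}))$. It remains open to find the best power of $d$ in the $\sqrt{mT}$ bound, to make the algorithm efficient, and to handle unknown noise distributions.

# Supplementary Materials

## A Fundamentals

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 2). With probability at least $1-\delta$, the ridge estimate is at all times within $1+\sqrt{d\ln((1+n)/\delta)+\ln(1/\delta)}\le\Lambda$ of $\theta^*$ in the $(I+V_0)$-norm. Projection onto the unit ball preserves this.

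**Fact 2** (Awerbuch and Kleinberg, 2008). Every finite nonempty $X\subset\mathbb R^d$ has a *barycentric spanner*. This is a nonempty subset of size at most $d$ that generates each point of $X$ as a linear combination with coefficients in $[-1,1]$.

**Fact 3** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2). For any event $A$, $\mathbb P_0(A)+\mathbb P_1(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$.

**Fact 4** (standard). Any $L$ affine functions on $\mathbb R^d$ have at most $(2L+1)^d$ sign patterns in $\{-,0,+\}^L$.

**Lemma 1 (Exponential distributions).** *Fix a round, a parameter $\theta$ with optimal action $x^*$, and $\beta\ge0$. Write $g=g_\theta$, and let $\ell$ be affine and nonnegative on $\mathcal X$.*

- *(a) $\frac{d}{d\beta}\langle\theta,\mu(\beta\theta)\rangle\in[0,W_r(\theta)^2]$, and $g(\mu(\beta\theta))\le d/\beta$.*
- *(b) $\ell(x)\le e\,(d+1+\beta g(x))\,\ell(\mu(\beta\theta))$ for all $x\in\mathcal X$.*
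- *(c) Suppose $v\in\mathbb C^d$ satisfies $|\langle v,x-x^*\rangle|\le\Lambda^{-3}(1+\beta g(x))$ on $\mathcal X$. Then $\mu$ is holomorphic near $\beta\theta+v$, and $\ell(\operatorname{Re}\mu(\beta\theta+v))\ge\frac12\ell(\mu(\beta\theta))$.*

*Proof.* Expectations are under the density proportional to $e^{-\beta g}$. Put $B(x)=d+1+\beta g(x)$.

(a) The derivative is the variance of $\langle\theta,x\rangle$. Shrinking $\mathcal X$ towards $x^*$ by the factor $1-s$ gives $\mathbb Ee^{s\beta g}\le(1-s)^{-d}$. Let $s\downarrow0$.

(b) Let $s=1/B(x)$. Restricting the integral to $(1-s)\mathcal X+sx$ gives $\mathbb E\ell\ge s\ell(x)(1-s)^de^{-s\beta g(x)}\ge s\ell(x)/e$.

(c) The bound in the proof of (a) gives $\mathbb Ee^{B/(2d)}\le2e$, so $\mathbb E[B^2e^{B/\Lambda^3}]=O(d^2)$. The function $\varphi=e^{\langle v,x-x^*\rangle}$ satisfies $|\varphi-1|\le\Lambda^{-3}Be^{B/\Lambda^3}$. Hence $\mathbb E\varphi=1+O(d^2\Lambda^{-3})$. By (b), also $\mathbb E[\ell\varphi]=(1+O(d^2\Lambda^{-3}))\mathbb E\ell$. Finally, $\ell(\mu(\beta\theta+v))=\mathbb E[\ell\varphi]/\mathbb E\varphi$. ∎

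**Feasibility of the target.** A point $y$ in the affine hull of $\mathcal X$ lies in $\mathcal X'$ exactly when $\ell(y)\ge\gamma\ell(\bar x)$ for every such $\ell$. Let $x\in\mathcal X$ and $|s|\le2\gamma$. Lemma 1(b) with $\beta=0$ gives
$$\ell(c+s(x-c))\ge\ell(c)/2\ge\gamma\ell(\bar x).$$
So both $c+\chi(\hat y-c)$ and $c+\frac{\gamma|S|}{M}\varsigma(x-c)$ lie in $\mathcal X'$. Their convex combination (2) does too.

## B Missing Proofs from Section 3

### B.1 The schedule

For a round $r$ at time at most $t$, define its *sensitivity*
$$\sigma_{r,t}=\sup_h\frac{I_r(h)}{N+Y_t(h)}.$$
Write $\sigma_r$ when $t$ is the time of $r$.

**Lemma 2.**

- *(a) $\varepsilon_{r,t}\le1/n+\sqrt{N\sigma_{r,t}}\le2\sqrt{N/k_r}$.*
- *(b) If $r$ is not $t$-active, then $k_r\le N/4$ and $\sigma^\circ_{r,t}\ge8/N$.*
- *(c) If $Y_t(h)\le N$, then $\|h\|_{t,\theta}\le2$.*

*Proof.* (a) Since $p\ge4$, we have $\psi_r^2\le I_r$, which gives the first inequality. Each earlier copy of $r$ contributes at least $I_r(h)$ to $Y_t(h)$, and $I_r\le16\le N$. So $\sigma_{r,t}\le1/k_r$.

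(b) Take $h$ with $Y^\circ_t(h)\le N$ and a pair with $|\langle h,u\rangle|\ge4$. Each of the first $N/4$ copies of $r$ has $I^\circ(h)=16$, so they cannot all precede $r$. Thus $k_r\le N/4$ and $I_r^\circ(h)=16$.

(c) Let $u$ be a pair of a $t$-active round $r$, and put $G=G_\theta(u)$. Since $Y_t^\circ(h)\le N$, we have $\alpha=|\langle h,u\rangle|$. Suppose $\alpha>2G$, so that $\rho=1$. If $\omega<1$, then $\lfloor N/G^2\rfloor\ge N/(2G^2)$ earlier copies each contribute more than $4G^2$ to $Y_t(h)$, which is impossible. So $\omega=1$, and $\varepsilon_{r,t}\ge\alpha/2$. ∎

**Lemma 3 (Total sensitivity).** *The following hold for $\sigma$ and for $\sigma^\circ$.*

- *(a) For every $t$, $\sum_{r\text{ before }t}\sigma_{r,t}\le\mathfrak S$, where $1\le\mathfrak S=O(d^{p/2}\ln^22n)$.*
- *(b) On $b$-bit instances, one can remove at most $b\Lambda^2m$ rounds so that the others satisfy $\sum_r\sigma_r\le b\Lambda^2$.*

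*Proof.* Rounds of sensitivity at most $1/n$ contribute at most $1$. For each other round, choose $h_r$ attaining half the supremum. Choose a pair $(x,x')$ attaining $I_r(h_r)$, with value $\alpha=\alpha_r$. Then $I_r(h_r)\in[1/n,16]$ and $\alpha_r\in[n^{-1/2},4]$. Put $v_r=(x-x')/\alpha_r$.

Scaling $\alpha$ by $s\le1$ scales $\alpha^2\rho^{p-2}$ by at least $s^p$. So for all $h$,
$$I_r(h)\ge I_r(h_r)\min\{1,|\langle h,v_r\rangle|^p\}.\tag{3}$$

Split the rounds into $O(\ln^22n)$ classes by the dyadic ranges of $I_r(h_r)$ and of the sensitivity. Fix a class $\mathcal C$ with sensitivities in $[\sigma,2\sigma)$. In case (a), let $s\prec r$ mean $s\ne r$, and put $\kappa=4/\sigma$. In case (b), let $\prec$ be a total order refining time, and put $\kappa=4/\sigma+m$. By (3) and the choice of $h_r$,
$$\sum_{s\in\mathcal C,\ s\prec r}\min\{1,|\langle h_r,v_s\rangle|^p\}\le\kappa .$$
Shrink $h_r$ so that $|\langle h_r,v_r\rangle|=1$.

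Keep each round of $\mathcal C$ independently with probability $1/(2\kappa)$. Then discard $r$ if its sum over the kept rounds is at least $1$. By Markov's inequality, some outcome leaves a set $\mathcal C'$ with $|\mathcal C'|\ge|\mathcal C|/(4\kappa)$ and
$$\sum_{s\in\mathcal C',\ s\prec r}|\langle h_r,v_s\rangle|^p<1\qquad\text{for all }r\in\mathcal C'.$$
Let $\bar v=v^{\otimes p/2}\in\mathbb R^D$, where $D=d^{p/2}$. Then $\langle\bar h,\bar v\rangle^2=|\langle h,v\rangle|^p$.

(a) Testing against $\bar h_r$ shows that each $\bar v_r$ has leverage at least $1/2$ in $\sum_{\mathcal C'}\bar v_s\bar v_s^\top$. Leverages sum to at most $D$, so $|\mathcal C'|\le2D$. The class therefore contributes at most $64D$.

(b) Project $h_r$ onto the span of the $v_s$ with $s\in\mathcal C'$ and $s\preceq r$. Choose a basis of this span among the corresponding differences $x-x'$. Its Gram matrix has determinant at least $4^{-bd}$ and eigenvalues at most $4d$. Each basis vector has inner product at most $4$ with $h_r$ in absolute value. Hence $\|h_r\|^2\le H^2:=16d\,4^{bd}(4d)^d$.

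Put $A_r=H^{-p}I+\sum_{s\in\mathcal C',\,s\prec r}\bar v_s\bar v_s^\top$. Then $\bar h_r^\top A_r\bar h_r\le2$, so adding $\bar v_r\bar v_r^\top$ multiplies $\det A_r$ by at least $3/2$. Therefore
$$|\mathcal C'|\le\frac{D\ln(1+n(2\sqrt nH)^p)}{\ln(3/2)}\le b\Lambda .$$
If $m\ge4/\sigma$, the class has at most $8b\Lambda m$ rounds, and we remove it. Otherwise it contributes at most $64b\Lambda$. There are at most $\Lambda/100$ classes. ∎

**Lemma 4 (Stability).** *Let $\theta,\theta'$ lie in the unit ball, with $\|\theta'-\theta\|_{t,\theta}\le1/24$. In every $t$-active round $r$,*
$$|g_{\theta'}(x)-g_\theta(x)|\le g_\theta(x)/24+\varepsilon_{r,t}(\theta)/12,\tag{4}$$
*and $\varepsilon_{r,t}(\theta')$ is within a factor $\Lambda$ of $\varepsilon_{r,t}(\theta)$. The seminorms $\|\cdot\|_{t,\theta}$ and $\|\cdot\|_{t,\theta'}$ are within a factor $2\Lambda$.*

*Proof.* Primes denote values at $\theta'$, and $\varepsilon=\varepsilon_{r,t}(\theta)$. Let $x^*$ be $\theta$-optimal. Then $\langle\theta',x^*-x\rangle$ is within $(g_\theta(x)+\varepsilon)/24$ of $g_\theta(x)$. In particular $0\le g_{\theta'}(x^*)\le\varepsilon/24$. This proves (4), and the same bound follows for $|G'-G|$ on each pair.

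If $G\ge\varepsilon/4$, then $G'/G\in[\frac12,2]$. The terms defining $I_r$ and $\psi_r$ then change by a factor of at most $2^p$.

If $G<\varepsilon/4$, then $G,G'\le\varepsilon/2$, and Lemma 2(a) gives $\omega=\omega'=1$. Either $\rho=\rho'=1$ and the terms are unchanged, or $\alpha\le\varepsilon/2$. So in all cases
$$I_r'\le2^pI_r+\varepsilon^2/4,\qquad\psi_r'\le2^p\psi_r+\varepsilon/2 .$$
These also hold with $(I_r,\psi_r)$ and $(I_r',\psi_r')$ exchanged.

By Lemmas 2(a) and 3(a), the terms $\varepsilon^2/4$ sum to at most $N\mathfrak S$ over the rounds before $t$. By Lemmas 2(b) and 3(a), at most $N\mathfrak S/8$ of those rounds are not $t$-active, and each contributes at most $16$. So $N+Y_t$ and $N+Y_t'$ are within a factor $2^p+3\mathfrak S$.

Put $\Gamma=2^p(2^p+3\mathfrak S)\le\Lambda/2$. Then $\varepsilon'\le\Gamma\varepsilon+\varepsilon/2$ and $\varepsilon\le\Gamma\varepsilon'+\varepsilon/2$, which proves the second claim. The third follows from $G'\le2G+\varepsilon/2$ and $G\le2G'+\varepsilon/2$. ∎

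### B.2 The ideal policy

Fix an active round $r$ at time $t$. Write $\varepsilon=\varepsilon_r(\theta^*)$, $W=W_r(\theta^*)$ and $\beta=\beta(\theta^*)$. The ideal gain over the centroid is
$$J^S=\langle\theta^*,\mu(\beta\theta^*)-c\rangle\ge0.$$
In inactive rounds put $J^S=0$.

The sum $P_\nu$ has at most $nK^2\le2^\Lambda$ terms. So for real $h$,
$$96\|h\|_{t,\nu}\le P_\nu(h)^{1/\Lambda}\le192\|h\|_{t,\nu}.$$
Call $\nu$ *near* if $\|\theta^*-\nu\|_{t,\nu}\le1/48$. The net point $\nu_0$ closest to $\theta^*$ has $\|\theta^*-\nu_0\|_{t,\nu_0}\le1/200$. It is near, and its term in $F(\theta^*)$ is at least $w(\nu_0)^\Lambda/e$. By Lemma 4 and $w\in[1/n,1/\delta]$,
$$\beta\le\frac2{w(\nu_0)}\le\min\Big\{2n,\frac{2\Lambda}\varepsilon\Big\},\qquad\frac{\sum_\nu w(\nu)^\Lambda}{F(\theta^*)}\le e\Big(\frac{2n}\delta\Big)^\Lambda\le e^{2\Lambda^2}.\tag{5}$$
Points that are not near have $P_\nu(\theta^*-\nu)\ge2^\Lambda$. By (5), together they contribute at most $\delta F(\theta^*)$.

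**Lemma 5.**

- *(a) If $S\subseteq Q$, then $J^Q\ge J^S$.*
- *(b) In an active round, $g_{\theta^*}(\mu(\beta\theta^*))\le4d\Lambda\varepsilon$.*
- *(c) In an active round with $W<\varepsilon/(2\Lambda)$, we have $J^S\le4\delta W$.*

*Proof.* (a) Passing to $Q$ increases $Y_t$ and $Y_t^\circ$. So $t$-active rounds stay $t$-active, and every $\varepsilon_{s,t}(\nu)$ decreases. Hence $w$ decreases and $P_\nu$ increases on $\mathbb R^d$. Thus $\beta$ increases, and Lemma 1(a) applies.

(b) Suppose some near $\nu$ has $W_r(\nu)\le\varepsilon_r(\nu)$. Then Lemma 4 gives $W\le2\varepsilon_r(\nu)\le2\Lambda\varepsilon$. Otherwise every near point has $w(\nu)\le\Lambda\varepsilon$. Then $F(\theta^*)\le2(2\Lambda\varepsilon)^\Lambda$, so $d/\beta\le4d\Lambda\varepsilon$.

(c) If $W_r(\nu_0)>\varepsilon_r(\nu_0)$, Lemma 4 would give $W\ge\frac78\varepsilon_r(\nu_0)\ge\varepsilon/(2\Lambda)$. So $w(\nu_0)=1/\delta$, and $J^S\le\beta W^2\le4\delta W$. ∎

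### B.3 The algorithm collects the promised information

From now on, $I_r$ and $Y_t$ are evaluated at $\theta^*$.

**Lemma 6.** *With probability at least $1-2\delta$, at every time $t$ and for all $h\in\mathbb C^d$,*
$$\|h\|_{t,\theta^*}\le\Lambda^{-9}\min\{\|h\|_{V_0},\|h\|_V\}\qquad\text{and}\qquad\|\tilde\theta-\theta^*\|_{t,\theta^*}\le\eta.\tag{6}$$

*Proof.* It suffices to treat real $h$, as the complex case follows by taking real parts of $e^{i\phi}h$. On the event of Fact 1, the first inequality implies the second. We bound the probability that (6) holds before time $t$ and its first inequality fails at time $t$.

Fix $h$ with $Y_t(h)>N$, and fix one of the two labels. Let $\Xi_r=\min\{|\langle h,x_r\rangle|,2\}^2$ if round $r$ gets that label, and $\Xi_r=0$ otherwise.

Consider a round $r$ at a time $s<t$ with $Y_s(h)\le N$. These rounds have $\sum I_r(h)>N$. Let $u$ attain $I_r(h)$, and put $G=G_{\theta^*}(u)$ and $\varepsilon=\varepsilon_r(\theta^*)$. Then $\varepsilon\ge\frac12\alpha\rho^{p-3}\omega$, so
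$$\min\{1,\varepsilon/G\}\ge\tfrac12\rho^{p-2}\omega .$$

If $r$ is active and (6) holds at time $s$, Lemma 4 gives $\tilde\varepsilon\ge\varepsilon$ and $G_{\tilde\theta}(u)\le2G+\tilde\varepsilon$. The least $j$ whose level set contains both actions of $u$ then has $2^{-j}\ge\frac16\min\{1,\varepsilon/G\}$. If $r$ is inactive, $j=0$ has this property. By Fact 2, some point $x$ of the corresponding spanner has $|\langle h,x\rangle|\ge\alpha/(2d)$. Therefore
$$\mathbb E[\Xi_r\mid\text{past}]\ge\frac{\gamma\,I_r(h)}{96d^3(\lceil\log_22n\rceil+1)}\ge\Lambda^{-5}I_r(h).$$
So the conditional means over the rounds before $t$ sum to at least $\Lambda^{19}$.

Since $\Xi_r\in[0,4]$, the process $\exp\sum_r(\mathbb E[\Xi_r\mid\text{past}]/8-\Xi_r/4)$ is a supermartingale. So the probability that (6) holds before $t$ and $\sum_r\Xi_r\le\Lambda^{19}/4$ is at most $e^{-\Lambda^{19}/16}$.

Partition $\mathbb R^d$ by the signs of $\langle h,x\rangle-l/n$, over all actions $x$ of the instance and all integers $|l|\le2n$. By Fact 4 there are at most $e^\Lambda$ cells. Within a cell, $\sum_r\Xi_r$ varies by at most $4$. Take a union bound over times, both labels, and one point with $Y_t(h)>N$ from each cell that has one.

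Outside probability $\delta$, whenever (6) holds before $t$, every $h$ with $Y_t(h)>N$ has squared $V_0$-norm and squared $V$-norm at least $\Lambda^{19}/4-4>4\Lambda^{18}$. So if either norm is at most $2\Lambda^9$, Lemma 2(c) gives $\|h\|_{t,\theta^*}\le2$. Homogeneity completes the induction. ∎

### B.4 Imitation

We return to the notation of Section B.2.

**Lemma 7.** *Suppose (6) holds at time $t$. Then $|\tilde\beta(\theta^*)-\beta|\le2n\delta$. For every $\zeta\in\mathbb C^d$ with $\|\zeta\|_{t,\theta^*}\le\eta$, the map $f$ is holomorphic near $\theta^*+\zeta$, and $\operatorname{Re}f(\theta^*+\zeta)\in\mathcal X'$.*

*Proof.* A near $\nu$ has $\|\tilde\theta-\nu\|_{t,\nu}\le1/48+2\Lambda\eta$ by Lemma 4, so it belongs to $\tilde{\mathcal V}$. Hence $\tilde F(\theta^*)/F(\theta^*)\in[1-\delta,1]$, and (5) also holds for $\tilde F$ and $\beta_0:=\tilde\beta(\theta^*)$. This gives the first claim.

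For $\nu\in\tilde{\mathcal V}$, two applications of Lemma 4 give $\|\zeta\|_{t,\nu}\le4\Lambda^2\eta$. Write $P_\nu(\theta^*-\nu)=s_\nu^\Lambda$ with $s_\nu\geq0$. Binomial expansion and Minkowski's inequality give
$$|P_\nu(\theta^*-\nu+\zeta)-s_\nu^\Lambda|\le(s_\nu+768\Lambda^{-6})^\Lambda-s_\nu^\Lambda\le\kappa(1+s_\nu^\Lambda),\qquad\kappa=1536\Lambda^{-5}.$$
Let $\mathbb E_\nu$ average over $\tilde{\mathcal V}$ with weights proportional to the terms of $\tilde F(\theta^*)$. By (5), $\mathbb E_\nu\exp(s_\nu^\Lambda)\le e^{2\Lambda^2}$. Jensen's inequality now yields
$$\Big|\frac{\tilde F(\theta^*+\zeta)}{\tilde F(\theta^*)}-1\Big|\le\mathbb E_\nu e^{\kappa(1+s_\nu^\Lambda)}-1\le e^{\kappa(1+2\Lambda^2)}-1=O(\Lambda^{-3}).$$
So $\tilde\beta$ is holomorphic near $\theta^*+\zeta$, and its value there is $\beta_0(1+O(\Lambda^{-4}))$.

Put $v=\tilde\beta(\theta^*+\zeta)(\theta^*+\zeta)-\beta_0\theta^*$ and $g=g_{\theta^*}$. On $\mathcal X$ we have $|\langle\zeta,x-x^*\rangle|\le\eta(g(x)+\varepsilon)$. Since $\beta_0\varepsilon\le2\Lambda$,
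$$|\langle v,x-x^*\rangle|\le O(\Lambda^{-4})\beta_0g(x)+2\beta_0\eta(g(x)+\varepsilon)\le\Lambda^{-3}(1+\beta_0g(x)).$$
Thus Lemma 1(c) applies, and $f$ is holomorphic near $\theta^*+\zeta$.

The exploration distribution has $g_{\tilde\theta}(\bar x)\le\tilde\varepsilon\le\Lambda^2\varepsilon$. By (4), $\beta_0g(\bar x)\le6\Lambda^3$. For every affine $\ell\ge0$ on $\mathcal X$, Lemma 1(b) and (c) give
$$\gamma\ell(\bar x)\le\tfrac12\ell(\mu(\beta_0\theta^*))\le\ell(\operatorname{Re}f(\theta^*+\zeta)).\qquad∎$$

Define $A^S=\mathbb E[\mathbf 1_{\mathcal E}\,\chi\,\langle\theta^*,\hat y-c\rangle]$.

**Lemma 8.** *In every round, $|A^S-J^S|\le\sqrt\delta\,W$ and $|A^S|\le K^2n^2\Lambda^{18}W^3$.*

*Proof.* Both quantities vanish in inactive rounds, so let $r$ be active. Let $\mathcal F$ be generated by the labels, the actions of labelled rounds, and the pilot rewards, all before time $t$. It determines $\mathcal E$, $V$, $f$, $\mathcal X'$, and whether (6) holds at time $t$.

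Labels and exploration never use held-out rewards. So, given $\mathcal F$, we have $\hat\theta\sim\mathcal N(\Pi\theta^*,V^+)$, where $\Pi$ projects onto the range of $V$. It follows that $\check\theta\sim\mathcal N(\Pi\theta^*,2V^+)$ is independent of $z$. The real and imaginary parts of $\zeta=z-\Pi\theta^*$ are independent $\mathcal N(0,2V^+)$ vectors. In particular, $\chi$ and $\hat y$ are independent given $\mathcal F$.

*The cubic bound.* On $\mathcal E$, the vector $(Z_u)$ is conditionally Gaussian with mean $\phi=(\langle\theta^*,u\rangle)_u$ and covariance $\Sigma\succeq(n\Lambda^9)^{-2}I$. Put
$$s=\phi^\top\Sigma^{-1}\phi\le K^2n^2\Lambda^{18}W^2 .$$
The variable $\chi$ is an even function of $Z$, is bounded by $1$, and has mean zero when $\phi=0$. The even part of the likelihood ratio against $\phi=0$ is $e^{-s/2}\cosh(\sqrt s\,U)$, with $U$ standard normal under $\phi=0$. It has mean $1$ and variance $\cosh s-1$. By Cauchy–Schwarz,
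$$|\mathbb E[\chi\mid\mathcal F]|\le\min\{1,\sqrt{\cosh s-1}\}\le s .$$
Since $|\langle\theta^*,\hat y-c\rangle|\le W$, the second claim follows.

*The bias bound.* Failure of (6) contributes at most $4\delta W$ to $|A^S-J^S|$. So condition on $\mathcal F$ and assume (6) at time $t$. All differences of actions in $t$-active rounds then lie in the range of $V$, with $q^\top V^+q\le49\Lambda^{-18}$. Hence $\mathcal E$ holds. The map $f$ depends on its argument only through inner products with these differences, so $f(z)=f(\theta^*+\zeta)$.

The event $\|\zeta\|_V\le\Lambda$ has probability at least $1-\delta$. On it, Lemma 7 applies to $s\zeta$ for every complex $s$ with $|s|\le1$, and $\hat y=\operatorname{Re}f(z)$. Both this event and the law of $\zeta$ are invariant under multiplication by unit complex numbers. By the mean value property, the mean of $\hat y$ given this event is exactly $f(\theta^*)$. Lemmas 7 and 1(a) then give
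$$|\mathbb E[\langle\theta^*,\hat y-c\rangle\mid\mathcal F]-J^S|\le5n\delta W.\tag{7}$$

If $W<\varepsilon/(2\Lambda)$, Lemma 5(c) shows that both terms in (7) are $O(n\delta)W$, and we are done.

Otherwise, with probability at least $1-2\delta$, every $|Z_u-\phi_u|$ is at most $2\eta(W+\varepsilon)$. Since $2\delta<\gamma$, it follows that $\tau\le2\eta(W+\varepsilon)$. Also $\max_u|\phi_u|=W>4\eta(W+\varepsilon)$. So $\chi=1$ with probability at least $1-2\delta$, and (7) gives $|A^S-J^S|=O(n\delta)W\le\sqrt\delta\,W$. ∎

### B.5 Proof of Theorem 1

**Monotonicity.** By (2), the expected gain over the centroid in round $r$ is
$$\mathbb E\langle\theta^*,x_r-c\rangle=\Big(1-\frac1n\Big)A^S+\frac{\gamma|S|}{nM}\,\mathbb P^S(\mathcal E)\,B.\tag{8}$$
Here $B$ is the average of $s_x\operatorname{erf}(s_x/\sqrt2)$ over $x\in X_r$, where $s_x=\langle\theta^*,x-c\rangle$. It does not depend on the coalition. Some $|s_x|$ is at least $W/2$, and $s\operatorname{erf}(s/\sqrt2)\ge s^2/3$ on $[-2,2]$. So $B\ge W^2/(12K)$.

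Let $S\subsetneq Q$. If $r$ is inactive under $Q$, it is inactive under $S$, and both gains are zero. Otherwise $\mathbb P^Q(\mathcal E)\ge1-2\delta$. The last term of (8) then increases by at least
$$\frac{\gamma B}{2nM}\ge\frac{W^2}{24\Lambda^4n^2K}.$$

For the first term, use $J^Q\ge J^S$ and the bias bound of Lemma 8 when $W\ge\delta^{1/4}$. Use its cubic bound when $W<\delta^{1/4}$. In both cases,
$$A^Q-A^S\ge-2K^2n^2\Lambda^{18}\delta^{1/4}W^2 .$$
Since $e^{\Lambda/4}\ge48K^3n^4\Lambda^{22}$, the gain (8) does not decrease. This proves part 1.

**Regret in one round.** By (8) and Lemmas 8 and 5(b), an active round has regret at most $4d\Lambda\varepsilon_r+2/n+2\sqrt\delta\le\Lambda^2\varepsilon_r$. Hence
$$R(S)\le\Lambda^2\sum_r\varepsilon_r(\theta^*)+2\,\#\{\text{inactive rounds}\}.\tag{9}$$

**$b$-bit instances.** Lemmas 2(a) and 3(b), with Cauchy–Schwarz, give
$$\sum_r\varepsilon_r\le1+5b\Lambda^2m+\sqrt{mTNb\Lambda^2}.$$
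By Lemmas 2(b) and 3(b), at most $b\Lambda^2(m+N/8)$ rounds are inactive. Substitute into (9).

**Stationary instances.** Here $k_{(a,t)}=t$, so at most $mN/4$ rounds are inactive. For $s<t$ we have $\sigma_{(a,t),t}\le\sigma_{(a,s),t}$. Lemma 3(a) therefore gives
$$\sum_{a\in S}\sigma_{(a,t)}\le\frac{\mathfrak S}{t-1}\qquad(t\ge2).\tag{10}$$
Thus $\sum_r\varepsilon_r\le1+5m+2\sqrt{mTN\mathfrak S}$. With (9), this completes part 2.

**Stationary instances with gap $\Delta$.** Pairs with $\alpha>0$ consist of distinct actions, so $G_{\theta^*}(u)\ge\Delta$. Hence $\alpha/\rho\ge\Delta$ and $\omega\le N/(t\Delta^2)$. Therefore
$$\alpha\rho^{p-3}\omega=(\alpha^2\rho^{p-2}\omega)^{1-2/p}\,\omega^{2/p}\,(\alpha/\rho)^{4/p-1}\le\frac{I_r(h)^{1-2/p}(N/t)^{2/p}}{\Delta}.$$
It follows that $\varepsilon_r\le1/n+N\sigma_r^{1-2/p}t^{-2/p}/\Delta$. Hölder's inequality and (10) give
$$\sum_{a\in S}\varepsilon_{(a,t)}\le\frac mn+\frac{m^{2/p}N\mathfrak S}{(t-1)\Delta}\qquad(t\ge2).$$
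The first time step contributes at most $5m$. Summing over $t$ and substituting into (9) proves part 3. ∎
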